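# The Limits of ByzShield: Worst-Case Distortion of Linear Latin Squares at Fixed Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating gradient computations protects distributed training against *Byzantine* workers, to a degree that depends on where the replicas are placed. ByzShield places them according to $r$ Latin squares $\alpha x+y$ over a finite field. An eigenvalue argument then shows that $q$ of its $K$ workers can corrupt $O(q^2)$ majority votes. We determine how far this bound can be beaten by choosing the field and the multipliers $\alpha$. Fix an odd $r\ge7$, let $(r+1)/2\le q\le K/2$, and put $n=\log\min\{q,K/q\}$. In characteristic $p$, the best multipliers leave $q^2\,2^{-\Theta(\Phi)}$ corrupted gradients in the worst case, where
$$\Phi=\min\Big\{n^{\frac{r-5}{r-3}},\ n^{\frac{r-7}{r-5}}(\log p)^{\frac{2}{r-5}}\Big\}$$
and the constants depend only on $r$. Random multipliers attain this for all such $q$ at once, with high probability. Thus no choice saves a power of $q$, and binary fields need two more replicas than prime fields to reach the same order of $\Phi$. The main tool is a bound on sums of generic dilates that holds in every finite field, for sparse and dense sets alike.

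## 1 Introduction

Large models are commonly trained by a *parameter server* (PS) that divides each batch among worker machines and combines the gradients they return. Some workers may be faulty or compromised and return arbitrary vectors. One line of defense filters the returned vectors with a robust statistic [1, 20]. Another gives each task to several workers and takes a vote [2, 17].

ByzShield, due to Konstantinidis and Ramamoorthy [9], is a voting scheme designed for an *omniscient* adversary, who sees the assignment before choosing which workers to corrupt. Its assignment comes from the *mutually orthogonal Latin squares* (MOLS) $L_\alpha(x,y)=\alpha x+y$. Its guarantee comes from the second eigenvalue of the worker–file graph.

This construction leaves the designer free to choose the field and the multipliers $\alpha$. The eigenvalues give no guidance, since they depend only on the number of squares and their order. We ask how much robustness this freedom can buy.

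### 1.1 Contributions

For fixed replication, we determine the logarithm of the best possible improvement up to a constant factor. The result covers every finite field and every number of Byzantines from a single majority up to half of the cluster.

The lower bound is an attack that works against all multipliers and corrupts $q^{2-o(1)}$ gradients (Theorem 2). Replacing the vote by another deterministic decoder does not change this exponent.

The matching upper bound holds for multipliers that pass a simple test, which random multipliers pass with high probability (Theorem 3). Over prime fields with $r\ge7$, these multipliers improve on the consecutive ones used in [9] by a factor that tends to infinity with $\min\{q,K/q\}$. The load, the communication and the spectrum are unchanged.

The results are asymptotic. We report no experiments and claim no improvement for the clusters of 15 and 25 workers tested in [9].

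### 1.2 Related Work

*DRACO* [2] recovers all gradients when $r\ge 2q+1$. *DETOX* [17] uses less replication, with guarantees for a randomly placed adversary. *Aspis* [10] adds consistency checks and uses $\binom Kr$ files, against $K^2/r^2$ in ByzShield. Lewko's Szemerédi–Trotter theorem [13] applies to linear squares over prime fields, but for fixed $r$ its bound is still quadratic in $q$.

The closest mathematical results concern characteristic zero. Elekes and Erdős [5] built sets with nearly quadratically many similar copies of a given pattern. Laczkovich and Ruzsa [12] showed that a quadratic number is possible exactly when the cross-ratios of the pattern are algebraic. For a transcendental real $\lambda$, Konyagin and Łaba [11] found sets with $|A+\lambda A|\le e^{O(\sqrt{\log|A|})}|A|$, and Conlon and Lim [3] proved this optimal. Our attack adapts these constructions to finite fields, where unknown relations among the multipliers make the size of the set harder to control.

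Modulo a prime, Conlon and Lim [4] studied sets of fixed density $\delta$ and a large integer $\lambda$. They placed the logarithm of the least expansion between the orders $\log^{1/7}(1/\delta)$ and $\log^{1/2}(1/\delta)$, using a Freiman-type structure theorem. Even the recent theorem of that type in [16] loses an unbounded factor in the exponent. Our Theorem 1 treats several generic dilates, allows sets of polynomial size, and uses no Freiman-type theorem. Its proof draws on Petridis's minimization argument [15], on the entropy minimization of Gowers, Green, Manners and Tao [6], and on the fibring inequality of [7].

## 2 Parallel Training Formulation

Logarithms are to base 2. Implied constants depend only on $r$ unless stated otherwise. For a set $A$ we write $\lambda A=\{\lambda a:a\in A\}$.

**Worker Assignment**: Let $\mathbb F$ be a field of order $l>r$ and characteristic $p$, and let $\alpha_1,\dots,\alpha_r$ be distinct nonzero *multipliers*. A batch is split into $f=l^2$ *files*, indexed by $(x,y)\in\mathbb F^2$. There are $K=rl$ workers in $r$ *classes*. Worker $z\in\mathbb F$ of class $i$ computes the gradients of the $l$ files with $\alpha_ix+y=z$. This is the MOLS scheme of [9]. The "Ramanujan Case 1" scheme of that paper is, after relabeling, the special case of a prime $l$ and consecutive multipliers.

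**Byzantine Attack Model**: The adversary knows the assignment and controls at most $q$ workers, who may collude and return anything. Honest workers return exact gradients.

**Training Protocol**: The PS takes a majority vote on each file. For odd $r$, a file can be distorted exactly when at least $r'=(r+1)/2$ of its workers are Byzantine.

**Figures of Merit**: For $3\le t\le r$, let $c_t(q)$ be the largest number of files that have at least $t$ replicas in one set of at most $q$ workers. For odd $r\ge5$, the worst-case number of distorted files is $c_{\max}^{(q)}=c_{r'}(q)$, and the distortion fraction is $\hat\epsilon=c_{\max}^{(q)}/f$.

Two workers share at most one file, so
$$1\le c_t(q)\le q^2/2\qquad(q\ge t).\tag{1}$$
The eigenvalue bound of [9] has the same order:
$$c_{\max}^{(q)}\le\gamma=\frac{2q^2}{r\,(1+(r-1)q/K)}=\Theta(q^2).$$
We therefore measure an assignment by its *gain* $\log(q^2/c_t(q))$. The answer will be expressed through $\Phi_0=1$ and
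$$\Phi_D(n)=\min\Big\{n^{1-\frac1{D+1}},\ n^{1-\frac1D}(\log p)^{\frac1D}\Big\}\qquad(D\ge1).$$
For $n\ge1$ we have $1\le\Phi_D(n)\le n$. Changing $n$ by a constant factor changes $\Phi_D(n)$ by at most a constant factor.

## 3 Sums of Dilates and Byzantine Resilience

Fix $t$ classes, say the first $t$, and put $D=t-3$. Define the cross-ratios
$$\lambda_i=\frac{(\alpha_{3+i}-\alpha_2)(\alpha_3-\alpha_1)}{(\alpha_{3+i}-\alpha_1)(\alpha_3-\alpha_2)},\qquad 0\le i\le D.\tag{2}$$
They are nonzero, and $\lambda_0=1$. Take $\frac{\alpha_3-\alpha_2}{\alpha_1-\alpha_3}(\alpha_1x+y)$ and $\alpha_2x+y$ as new coordinates $x$ and $y$ on the files. After rescaling the labels within each class, file $(x,y)$ goes to the workers
$$x,\quad y,\quad y+\lambda_0x,\quad\dots,\quad y+\lambda_Dx.\tag{3}$$
A square $A\times A$ of files is therefore cheap to attack when all the sets $A+\lambda_iA$ are small.

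**Definition 1.** For $k\ge1$, a nonempty set $A\subseteq\mathbb F$ is *$k$-stable* if $|A+\lambda_iA|\le2^k|A|$ for $0\le i\le D$.

Stable sets account for all good attacks. The proofs of this and all later statements are in the Appendix.

**Lemma 1.** *Let $q\ge t$ and $k\ge1$.*

*(a) If $A$ is $k$-stable and $\big|\log|A|-\log q\big|\le k$, then $c_t(q)\ge q^22^{-O(k)}$.*

*(b) If $c_t(q)\ge q^22^{-k}$, then for some choice of $t$ classes there is an $O(k)$-stable set $A$ with $\log|A|=\log q+O(k)$.*

The next lemma explains why $q$ and $K/q$ play the same role.

**Lemma 2.** *If $A$ is $k$-stable, there is an $O(k)$-stable set $A^*$ with $\log|A^*|=\log(l/|A|)+O(k)$.*

No choice of multipliers avoids stable sets.

**Lemma 3.** *For all nonzero $\lambda_1,\dots,\lambda_D$ and all real $n$ with $1\le n\le\log l$, there is a $k$-stable set $A$ with $\big|\log|A|-n\big|\le k$ and $k=O(\Phi_D(n))$.*

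## 4 Task Assignment

We now choose multipliers for which Lemma 3 cannot be improved.

### 4.1 Generic Multipliers

Let $D\ge1$. Consider the formal monomials
$$2^{j}T_1^{u_1}\cdots T_D^{u_D},\qquad 0\le j<\lfloor\log p\rfloor,\quad u_1,\dots,u_D\ge0.$$
Order them by $\max\{j,u_1,\dots,u_D\}$, breaking ties in a fixed way. Let $\gamma_1,\gamma_2,\dots\in\mathbb F$ be their values at $(\lambda_1,\dots,\lambda_D)$, and put $m_0=\lfloor\frac35\log l\rfloor$.

**Definition 2.** A tuple of nonzero elements $(\lambda_1,\dots,\lambda_D)$ is *generic* if the $2^{m_0}$ subset sums of $\gamma_1,\dots,\gamma_{m_0}$ are distinct. The multipliers are *generic* if they are distinct and nonzero, and every set of at least four classes, taken in increasing order, has a generic tuple of cross-ratios.

**Theorem 1.** *Let $(\lambda_1,\dots,\lambda_D)$ be generic, and let $A$ be $k$-stable with $2\le|A|\le l/2$. Then*
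$$k=\Omega\big(\Phi_D(\log\min\{|A|,\,l/|A|\})\big).$$

The powers of 2 in the monomials are the source of the dependence on $p$. If $A+A$ is small, so is the sum of $A$ and its dilate by 2. In large characteristic the number 2 therefore acts as an extra multiplier that costs no replica.

### 4.2 Redundant Task Allocation

For large $l$, the PS selects the squares once, before training.

- **Step 1**: Draw $\alpha_1,\dots,\alpha_r$ independently and uniformly from $\mathbb F$.
- **Step 2**: Test Definition 2, and return to Step 1 if it fails.
- **Step 3**: Assign the files as in Section 2.

**Lemma 4.** *Step 1 produces generic multipliers with probability $1-O(l^{-1/25})$.*

The test lists and sorts $O(l^{3/5})$ field elements. It involves no search over sets of workers, and the multipliers need not be kept secret.

**Example 1.** Let $l$ be prime and $\alpha_i=i$, as in the worked example of [9]. The $s^2$ files with $0\le x,y<s$ use at most $(r+1)s$ workers in each class. Hence $q\le K/2$ workers can distort $\lfloor q/(r'(r+1))\rfloor^2$ files. Consecutive multipliers thus have bounded gain for every fixed $r$.

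## 5 Distortion Fraction Analysis

In this section $n=\log\min\{q,K/q\}$.

### 5.1 Lower Bounds for All Multipliers

**Theorem 2.** *Let $3\le t\le r$. There is a constant $C=C(r)$ such that, for every field, all multipliers and all $t\le q\le K/2$,*
$$c_t(q)\ge q^2\,2^{-C\,\Phi_{t-3}(n)}.$$

The same construction gives a weaker bound with explicit constants, in which $r$ may grow.

**Claim 1.** *Let $r\ge5$ be odd, $D=r'-3$ and $r'\le q\le K/2$. For all multipliers and every integer $N\ge1$,*
$$c_{\max}^{(q)}\ge24^{-2N^D}(q/r')^{2N/(N+1)}.$$
*In particular, for fixed $\delta\in(0,1)$, the guarantee $c_{\max}^{(q)}\le q^{2-\delta}$ requires $r=\Omega_\delta(\log\log q)$.*

### 5.2 Upper Bounds for Generic Multipliers

**Theorem 3.** *Let $3\le t\le r$. There is a constant $c=c(r)>0$ such that, for every field, all generic multipliers and all $t\le q\le K/2$,*
$$c_t(q)\le q^2\,2^{-c\,\Phi_{t-3}(n)}.$$

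By Lemma 4, generic multipliers exist once $l$ is large in terms of $r$. For the remaining fields $n$ is bounded, and (1) gives the same conclusion for any multipliers. Taking $t=r'$ answers the question of the Introduction.

**Corollary 1.** *Fix an odd $r\ge5$. For every field of order $l>r$ and all $r'\le q\le K/2$,*
$$\min_{\alpha_1,\dots,\alpha_r}c_{\max}^{(q)}=q^2\,2^{-\Theta(\Phi_{(r-5)/2}(n))}.$$
*A single choice of multipliers attains this order of gain for all these $q$.*

**Table 1.** Order of the best possible gain under majority voting.

| Replication | $5$ | $7$ | $9$ | $11$ | odd $r\ge7$ |
|---|---|---|---|---|---|
| $l$ a power of 2 | $1$ | $1$ | $n^{1/2}$ | $n^{2/3}$ | $n^{(r-7)/(r-5)}$ |
| $l$ prime | $1$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{(r-5)/(r-3)}$ |

### 5.3 Comparisons With Prior Work

**Detection.** Aspis [10] compares the workers' answers across files. To cover such methods, let a *decoder* be any deterministic map from the returned vectors to estimates of the $f$ gradients. Let $e(q)$ be the least worst-case number of wrong estimates that a decoder can achieve when the true gradients are arbitrary.

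**Claim 2.** $\ \frac12c_r(2q)\le e(q)\le c_r(2q)$.

For $r\le2q\le K/2$, Theorems 2 and 3 apply with $t=r$. The best decoder thus raises the index $D$ from $(r-5)/2$ to $r-3$, but still leaves $q^{2-o(1)}$ errors.

**Unstructured assignments.** A standard argument shows that the number of files is not the obstacle. Let each of $l^2$ files choose a uniformly random worker in each class. A fixed set of $q\le\sqrt K$ workers holds at least three replicas of $O(q^3/l)=O(q)$ files in expectation. The Chernoff bound and a union bound then give $c_{\max}^{(q)}=O(q\log K)$ with high probability, for $r\ge5$. At $q=\lfloor\sqrt K\rfloor$ this is $K^{1/2+o(1)}$, whereas all linear squares allow $K^{1-o(1)}$.

## 6 Conclusions and Future Work

At fixed replication, the eigenvalue bound of ByzShield has the right power of $q$ for every field and all multipliers. The logarithm of the best remaining improvement has order $\Phi_{(r-5)/2}(n)$, and randomly drawn multipliers achieve it. We have not determined the constant in front of $\Phi$, or the optimum when $r$ grows with $K$, as it does in "Ramanujan Case 2" of [9]. It would also be useful to know the cluster size at which generic multipliers begin to outperform consecutive ones.

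## References

[1] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

[2] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.

[3] D. Conlon, J. Lim. Sums of transcendental dilates. *Bull. London Math. Soc.* 55, 2023.

[4] D. Conlon, J. Lim. Sums of dilates over groups of prime order. arXiv:2409.17112.

[5] G. Elekes, P. Erdős. Similar configurations and pseudo grids. In *Intuitive Geometry*, 1994.

[6] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.

[7] B. Green, F. Manners, T. Tao. Sumsets and entropy revisited. arXiv:2306.13403.

[8] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[9] K. Konstantinidis, A. Ramamoorthy. ByzShield: An efficient and robust system for distributed training. *MLSys*, 2021.

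[10] K. Konstantinidis, N. Vaswani, A. Ramamoorthy. Detection and mitigation of Byzantine attacks in distributed training. arXiv:2208.08085.

[11] S. Konyagin, I. Łaba. Distance sets of well-distributed planar sets for polygonal norms. *Israel J. Math.* 152, 2006.

[12] M. Laczkovich, I. Z. Ruzsa. The number of homothetic subsets. In *The Mathematics of Paul Erdős II*, 1997.

[13] M. Lewko. A Szemerédi–Trotter theorem in arbitrary fields. arXiv:2609.27023.

[14] I. Z. Ruzsa. An application of graph theory to additive number theory. *Scientia Ser. A* 3, 1989.

[15] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 32, 2012.

[16] R. Raghavan. Improved bounds for the Freiman–Ruzsa theorem. arXiv:2512.11217.

[17] S. Rajput, H. Wang, Z. Charles, D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. *NeurIPS*, 2019.

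[18] I. D. Shkredov. On sets of large trigonometric sums. *Izv. Math.* 72, 2008.

[19] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[20] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

## A Appendix

### A.1 Standard Tools

The *additive energy* of two sets is
$$E(A,B)=\#\{(a,b,a',b')\in(A\times B)^2:a+b=a'+b'\}=\sum_z|A\cap(z+B)|^2.$$
It satisfies $E(A,A)\le|A|^3$ and $E(A,B)^2\le E(A,A)E(B,B)$. We use the following facts about finite nonempty subsets of an abelian group [14, 19].

- **Plünnecke–Ruzsa inequality.** $|B_1+\dots+B_s|\le|A|\prod_i\big(|A+B_i|/|A|\big)$.
- **Ruzsa covering lemma.** $A\subseteq T+B-B$ for some set $T$ with $|T|\le|A+B|/|B|$.
- **Balog–Szemerédi–Gowers (BSG) theorem.** If $E(A,A)\ge|A|^3/M$, then some $A'\subseteq A$ has $|A'|\ge(2M)^{-O(1)}|A|$ and $|A'+A'|\le(2M)^{O(1)}|A|$.

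Given $k\ge1$, write $u\lesssim v$ for $u\le2^{O(k)}v$, and $u\approx v$ if also $v\lesssim u$. Then
$$|A|\approx|B|\approx|A+A|\approx|B+B|\approx s\ \text{ and }\ E(A,B)\gtrsim s^3\quad\Longrightarrow\quad|A+B|\lesssim s.\tag{4}$$
Indeed, some $Z=A\cap(z+B)$ has $|Z|\ge E(A,B)/(|A||B|)\gtrsim s$. By Plünnecke–Ruzsa,
$$|A+B|\le|Z+A||Z+B|/|Z|\le|A+A||B+B|/|Z|.$$

Let $H$ denote Shannon entropy. The *entropic Ruzsa distance* is $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$, computed with independent copies of $X$ and $Y$. It is nonnegative and symmetric, and it satisfies the triangle inequality [6, Appendix A]. It is unchanged when both variables are multiplied by the same nonzero scalar. For independent $X,Y,Z$ we also have [8, 6]
$$H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y).\tag{5}$$

### A.2 Proof of Lemma 1

(a) By (3), the files in $A\times A$ use at most $2^{2k}q$ workers in each of the $t$ classes. Independently in each class, corrupt $\lfloor q/t\rfloor$ of these workers at random, or all of them if there are fewer. Each file in $A\times A$ has all $t$ of these replicas corrupted with probability at least $(2^{-2k}/(2t))^t$. Taking expectations gives $c_t(q)\gtrsim|A|^2\gtrsim q^2$.

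(b) By the pigeonhole principle, there are $t$ classes and a set $P$ of $\gtrsim q^2$ files on which each form in (3) takes at most $q$ values.

Suppose that $Q\subseteq P\cap(X\times Y)$, where $|Q|\gtrsim q^2$ and $|X|,|Y|\le q$. By Cauchy–Schwarz,
$$E(Y,\lambda_iX)\ge|Q|^2/q\gtrsim q^3\qquad(0\le i\le D).\tag{6}$$
The case $i=0$ implies that $E(X,X)\gtrsim q^3$ and $E(Y,Y)\gtrsim q^3$.

Let $X$ consist of the first coordinates that occur at least $|P|/(2q)$ times in $P$. These account for at least half of $P$, so $E(X,X)\gtrsim q^3$. BSG gives $A\subseteq X$ with $|A|\approx|A+A|\approx q$. By the definition of $X$, the set $P'=P\cap(A\times\mathbb F)$ has size $\gtrsim q^2$.

Repeat this argument with the second coordinates of $P'$. It gives a set $B$ with $|B|\le q$, $|B|\approx|B+B|\approx q$ and $|P\cap(A\times B)|\gtrsim q^2$. By (6) and (4), $|B+\lambda_iA|\lesssim q$ for every $i$. Plünnecke–Ruzsa now gives
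$$|A+\lambda_iA|\le|B+A||B+\lambda_iA|/|B|\lesssim|A|.\qquad\square$$

### A.3 Proof of Lemma 2

Let $\psi$ be a nontrivial additive character of $\mathbb F$. Put
$$s=\frac l{|A|},\qquad g(\xi)=\frac1{|A|}\sum_{a\in A}\psi(a\xi),\qquad G(\xi)=\prod_{i=0}^Dg(\lambda_i\xi).$$
By Parseval, $\sum|G|^2\le\sum|g|^2=s$.

The function $G^2$ is the Fourier transform of a probability distribution on $\sum_i(\lambda_iA+\lambda_iA)$. By Plünnecke–Ruzsa, this set has at most $M|A|$ elements, where $M=2^{2(D+1)k}$. Parseval and Cauchy–Schwarz therefore give $\sum|G|^4\ge s/M$.

Let $\rho=(2M)^{-1/2}$, and define
$$S=\{\xi:|G(\xi)|\ge\rho\},\qquad T=\{\xi:|g(\xi)|\ge\rho\}.$$
Frequencies outside $S$ contribute at most $\rho^2s=s/(2M)$ to $\sum|G|^4$. Hence $|S|\ge s/(2M)$. Moreover $|T|\le2Ms$, and $\lambda_iS\subseteq T$ for $0\le i\le D$.

We claim that
$$S_1,S_2\subseteq T\ \text{ and }\ |S_1|,|S_2|\gtrsim s\quad\Longrightarrow\quad E(S_1,S_2)\gtrsim s^3.\tag{7}$$
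For $S_1=S_2$ this follows from a theorem of Shkredov [18]. For two different sets we use the small doubling of $A$.

For $\xi\in T$, choose $\omega_\xi$ of modulus one with $\omega_\xi g(\xi)=|g(\xi)|$, and set $h_j(x)=\sum_{\xi\in S_j}\omega_\xi\psi(\xi x)$. The mean of $h_j$ on $A$ is at least $\rho|S_j|$, while $|h_j|\le|S_j|$ everywhere. Thus $|h_j|\ge\rho|S_j|/2$ on a set $A_j\subseteq A$ with $|A_j|\ge\rho|A|/2$.

Some $z$ has at least $|A_1||A_2|/|A+A|\gtrsim|A|$ representations in $A_1+A_2$. For this $z$,
$$E(S_1,S_2)\ \ge\ \frac1l\sum_x|h_1(x)h_2(z-x)|^2\ \gtrsim\ \frac{|A|}{l}\,s^4=s^3.$$
The first inequality follows from Parseval, because the coefficient of $\psi(wx)$ in $h_1(x)h_2(z-x)$ has modulus at most $|S_1\cap(w+S_2)|$. This proves (7).

By (7) with $S_1=S_2=S$ and BSG, there is $A^*\subseteq S$ with $|A^*|\approx|A^*+A^*|\approx s$. Apply (7) to $A^*$ and $\lambda_iA^*$, and then (4). This gives $|A^*+\lambda_iA^*|\lesssim|A^*|$. $\square$

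### A.4 Proofs of Lemma 3 and Claim 1

**Progressions.** We form a chain $\{0\}=I_0\subset I_1\subset\dots\subset\mathbb F$ of sets of the form $W+\{-L,\dots,L\}v$, where $W$ is an $\mathbb F_p$-subspace. Each step replaces $L$ by $3L+1$. Once $2L+1\ge p$ the set is a subspace, and we take it as the new $W$, with $L=0$ and a new vector $v$. The chain ends at $\mathbb F$.

Each $I_j$ is symmetric and contains $0$. Three translates of $I_j$ cover $I_{j+1}$, and two translates cover $I_j+I_j$.

For an integer $N\ge1$, define
$$A_j=\sum_{u\in\{0,\dots,N-1\}^D}\lambda^uI_j,\qquad\lambda^u=\lambda_1^{u_1}\cdots\lambda_D^{u_D}.$$
These sets increase from $\{0\}$ to $\mathbb F$, and $|A_{j+1}|\le3^{N^D}|A_j|$. Also, $2^{N^D}$ translates of $A_j$ cover $A_j+A_j$. We show that each $A=A_j$ satisfies
$$|A+\lambda_iA|\le|A|^{1/N}\,|A+A+A+A|\le8^{N^D}|A|^{1+1/N}\qquad(0\le i\le D).\tag{8}$$
The second inequality follows from the covering of $A+A$. The first is clear for $i=0$.

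For $i\ge1$, put $Z=\sum_{u:\,u_i=0}\lambda^uI_j$, $Z_0=\{0\}$ and $Z_{m+1}=Z+\lambda_iZ_m$. Then $Z_m\subseteq Z_N=A$ for $m\le N$. The $N$ ratios $|Z_{m+1}|/|Z_m|$ with $m<N$ have product $|A|$, so one of them is at most $|A|^{1/N}$. For this $m$, the covering lemma gives
$$Z\subseteq T+\lambda_i(Z_m-Z_m)\subseteq T+\lambda_i(A+A),\qquad|T|\le|A|^{1/N}.$$
Since $A\subseteq Z+\lambda_iA$, we obtain $A+\lambda_iA\subseteq T+\lambda_i(A+A+A+A)$. This proves (8).

Take $N=\lceil n^{1/(D+1)}\rceil$ and the first $j$ with $\log|A_j|\ge n$. Then $\log|A_j|\le n+2N^D$. By (8), we may take $k=O(n/N+N^D)=O(n^{1-1/(D+1)})$. This proves Lemma 3 if $D=0$ or $\log p\ge n^{1/(D+1)}$.

**Subspaces.** Now let $D\ge1$ and $\log p<n^{1/(D+1)}$. Put $w=\lfloor n/\log p\rfloor$, so that $1\le w\le\dim_{\mathbb F_p}\mathbb F$. For an $\mathbb F_p$-subspace $V$, let $b_i(V)=\dim(V+\lambda_iV)-\dim V$.

It suffices to find $V$ of dimension $w$ with $b_i(V)=O(w^{1-1/D})$ for all $i$. We can then take $A=V$ and $k=O(w^{1-1/D}\log p)=O(\Phi_D(n))$.

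If $D=1$, let $e$ be the degree of $\lambda_1$ over $\mathbb F_p$, and let $v_1,v_2,\dots$ be a basis of $\mathbb F$ over $\mathbb F_p(\lambda_1)$. The first $w$ terms of
$$v_1,\ \lambda_1v_1,\ \dots,\ \lambda_1^{e-1}v_1,\ v_2,\ \lambda_1v_2,\ \dots$$
span a space with $b_1\le1$.

If $D\ge2$, let $V_N$ be the span of the $\lambda^u$ with $u\in\{0,\dots,N-1\}^D$. The proof of the first inequality in (8), with $\mathbb F_p$ in place of $I_j$, gives $b_i(V_N)\le(\dim V_N)/N$.

Start from $V=\{0\}$. While $w'=w-\dim V$ is positive, put $N=\lfloor(w')^{1/D}\rfloor$ and replace $V$ by a direct sum $V\oplus vV_N$. A suitable $v\ne0$ exists: since $|V||V_N|\le l$, at most $(|V|-1)(|V_N|-1)<l-1$ values of $v$ give a nontrivial intersection.

This step raises the dimension by $e=\dim V_N$, where $1\le e\le w'$. It raises each $b_i$ by at most
$$e/N\le2e\,(w')^{-1/D}\le2\sum_{j=w'-e+1}^{w'}j^{-1/D}.$$
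At the end, $b_i(V)\le2\sum_{j=1}^wj^{-1/D}=O(w^{1-1/D})$. This completes the proof of Lemma 3. $\square$

**Proof of Claim 1.** If $q/r'<8^{N^D}$, the stated bound is below one and follows from (1). Otherwise, take the last $j$ with $8^{N^D}|A_j|^{1+1/N}\le q/r'$. Since $q/r'<l$, we have $A_j\ne\mathbb F$. The inequality fails for $A_{j+1}$, so
$$|A_j|\ge3^{-N^D}|A_{j+1}|\ge24^{-N^D}(q/r')^{N/(N+1)}.$$
By (3) and (8), $q$ workers suffice to distort all of $A_j\times A_j$.

For the last assertion, take $N=\lceil4/\delta\rceil$. Then $c_{\max}^{(q)}\le q^{2-\delta}$ implies $q^{\delta/2}\le r^2\,24^{2N^D}$, which forces $r=\Omega_\delta(\log\log q)$. $\square$

### A.5 Proof of Theorem 1

Let $n=\log\min\{|A|,l/|A|\}\le\frac12\log l$. Suppose that $k\le c\,\Phi_D(n)$ for a sufficiently small constant $c$. Since $1\le k\le cn$, the number $n$ is large.

If $|A|>\sqrt l$, replace $A$ by the set from Lemma 2 and increase $k$ by a constant factor. In either case $a=\log|A|$ lies in $[0.9n,1.1n]$. Thus
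$$100\le a\le0.55\log l,\qquad k=O(c\,\Phi_D(a)).$$
We derive a contradiction by bounding the entropy of one random sum from both sides.

**Step 1: A minimizing pair.** Put $\mu_i=\lambda_i$ for $0\le i\le D$. If $p$ is odd, add $\mu_{D+1}=2$. Let $J\le D+1$ be the last index, and put $\eta=2(D+4)k/a$. For $\mathbb F$-valued random variables, define
$$\tau(X,X')=\sum_{i=0}^Jd[X;-\mu_iX']-\eta H(X).$$

Let $U$ be uniform on $A$. Stability gives $d[U;-\lambda_iU]\le k$. For odd $p$ we also have $d[U;-2U]\le3k$, because $|A+A+A|\le2^{3k}|A|$. Hence $\tau(U,U)\le-\eta a/2$.

By compactness, some pair $(X,X')$ minimizes $\tau$ among all pairs of distributions supported on $A$. The distances are nonnegative, so
$$a/2\le H(X)\le a.\tag{9}$$

**Step 2: Adding a dilate of the minimizer does not increase $\tau$.** Let $Y,Y'$ be arbitrary, with $X,X',Y,Y'$ independent. We claim that
$$\tau(Y+\gamma X,\ Y'+\gamma X')\le\tau(Y,Y')\qquad(\gamma\ne0).\tag{10}$$
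By dilation invariance we may assume $\gamma=1$. Put $Z=X+Y$ and $Z'=X'+Y'$. For every $\mu$,
$$\begin{aligned}H(X+\mu X')+H(Y+\mu Y')&=H(Z+\mu Z')+H(X+\mu X'\mid Z+\mu Z')\\&\ge H(Z+\mu Z')+H(X+\mu X'\mid Z,Z').\end{aligned}$$
Also $H(X)+H(Y)=H(Z)+H(X\mid Z)$, and likewise for the primed variables.

Given $Z=z$ and $Z'=z'$, the variables $X$ and $X'$ remain independent. Denote their conditional laws by $X_z$ and $X'_{z'}$. Combining the relations above gives
$$\tau(X,X')+\tau(Y,Y')\ge\tau(Z,Z')+\mathbb E_{z,z'}\,\tau(X_z,X'_{z'}).$$
The conditional laws are supported on $A$, so the last term is at least $\tau(X,X')$. This proves (10).

**Step 3: A long sum with small entropy.** Let $Y$ be any sum of nonzero multiples of independent copies of $X$. Let $Y'$ be the same sum formed with $X'$. Since $\tau(0,0)=0$, repeated use of (10) gives $\tau(Y,Y')\le0$. For $1\le i\le J$, the triangle inequality yields
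$$d[Y;\mu_iY]\le d[Y;-\mu_iY']+d[Y;-Y']\le\eta H(Y).$$
It follows that $d[Y;\mu_i^sY]\le s\eta H(Y)$ for every integer $s\ge1$. If $\widetilde Y$ is an independent copy of $Y$, this says that
$$H(Y-\mu_i^s\widetilde Y)\le(1+s\eta)H(Y).\tag{11}$$
The variable on the left is again a sum of the allowed kind.

Put $m=\lfloor1.08a\rfloor\le m_0$. Let $N$ be the least power of two with
$$N^D\min\{N,\lfloor\log p\rfloor\}\ge m.$$
Then the first $m$ monomials of Section 4.1 have all their exponents below $N$, and
$$N=O\big(\max\{a^{1/(D+1)},\ (a/\log p)^{1/D}\}\big)=O(a/\Phi_D(a)).$$
In particular, $\eta N=O(c)$.

Starting from $X$, apply (11) with $s=1,2,4,\dots,N/2$ for each $i=1,\dots,J$ in turn. The result is
$$Y=\sum_{u\in\{0,\dots,N-1\}^J}\pm\,\mu_1^{u_1}\cdots\mu_J^{u_J}X_u,$$
with fixed signs and independent copies $X_u$ of $X$. For small enough $c$,
$$H(Y)\le e^{J\eta N}H(X)\le1.01\,H(X).\tag{12}$$

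**Step 4: Extracting subset sums.** Order the summands of $Y$ so that the first $m$ have coefficients $\sigma_j=\pm\gamma_j$. Let $Y_j$ be the sum of the first $j$. For a fresh copy of $X$ and $2\le j\le m$, inequality (5) gives
$$H(Y+\sigma_jX)-H(Y)\le H(Y_j)-H(Y_{j-1}).$$
Summing over $j$ and using (9) and (12),
$$\sum_{j=2}^m\big(H(Y+\sigma_jX)-H(Y)\big)\le H(Y)-H(X)\le0.01a.\tag{13}$$

Let $B_0,B_1$ be fresh independent copies of $X$, and let $\beta\in\{0,1\}$ be an independent fair bit. Then $B_0+\beta(B_1-B_0)$ has the law of $X$. Conditioning on $B_0$ and $B_1$ does not increase entropy. So (13) implies $\mathbb E\,R(B_1-B_0)\le0.01a$, where
$$R(v)=\sum_{j=2}^m\big(H(Y+\sigma_jv\beta)-H(Y)\big)\ge0.$$

Let $\pi$ be the largest point mass of $X$. Then $H(X)\le1+(1-\pi)a$, so (9) gives $\Pr[B_0\ne B_1]\ge1-\pi\ge1/4$. Hence some $v\ne0$ has $R(v)\le0.04a$.

Take independent fair bits $\beta_2,\dots,\beta_m$. Repeated use of (5) gives
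$$H\Big(Y+v\sum_{j=2}^m\sigma_j\beta_j\Big)\le H(Y)+R(v)\le1.05a.$$
On the other hand, changing the sign of a coefficient only translates the law of $\sum_j\sigma_j\beta_j$. By genericity, this sum is therefore uniform on $2^{m-1}$ values. The left side is thus at least $m-1>1.08a-2$. This contradicts $a\ge100$. $\square$

### A.6 Proof of Lemma 4

The multipliers are distinct and nonzero with probability $1-O(1/l)$.

Fix $t\ge4$ classes and distinct values for their first three multipliers. By (2), each $\lambda_i$ is an injective fractional linear function of $\alpha_{3+i}$. So each tuple $(\lambda_1,\dots,\lambda_D)$ occurs with probability at most $l^{-D}$.

Two equal subset sums give a nontrivial combination of the first $m_0$ monomials, with coefficients in $\{-1,0,1\}$, that vanishes at this tuple. Such a combination is a nonzero polynomial over $\mathbb F_p$. Indeed, a nontrivial signed sum of distinct powers $2^j$ with $j<\lfloor\log p\rfloor$ is a nonzero integer of absolute value below $p$.

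The polynomial has total degree at most $Dm_0$, and so has at most $Dm_0l^{D-1}$ zeros in $\mathbb F^D$. There are fewer than $3^{m_0}\le l^{0.951}$ combinations. A union bound over these and over the sets of classes bounds the failure probability by $O(l^{-0.049}\log l)=O(l^{-1/25})$. $\square$

### A.7 Proofs of Theorems 2 and 3

Put $D=t-3$. Note that $1\le n\le\frac12\log(rl)\le\log l$.

For Theorem 2, fix any $t$ classes. Lemma 3 gives a $k$-stable set $A$ with $\big|\log|A|-n\big|\le k$ and $k=O(\Phi_D(n))$. If $q\le\sqrt K$, then $n=\log q$ and Lemma 1(a) applies. Otherwise, Lemma 2 gives an $O(k)$-stable set $A^*$ with
$$\log|A^*|=\log l-\log(K/q)+O(k)=\log q+O(k),$$
and Lemma 1(a) applies to $A^*$.

For Theorem 3, let $k=\log(q^2/c_t(q))$. By (1) we have $k\ge1$, which settles $D=0$. Let $D\ge1$. Since $\Phi_D(n)\le n$, we may assume that $k/n$ is below a small constant, and in particular that $n$ is large. Lemma 1(b) gives an $O(k)$-stable set $A$, for some $t$ classes, with
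$$\log\min\{|A|,l/|A|\}=n+O(k)\ge n/2\ge1.$$
The cross-ratios of these classes are generic, so Theorem 1 gives $k=\Omega(\Phi_D(n))$. $\square$

### A.8 Proof of Claim 2

For the upper bound, output any list of gradients that agrees with all the answers of some $K-q$ workers. The true list is one such list. An estimate can be wrong only if every replica of its file is Byzantine or belongs to one of the $q$ ignored workers. There are at most $c_r(2q)$ such files.

For the lower bound we use two disagreeing groups, as in the attack on Aspis [10]. Take a set of at most $2q$ workers that contains all the replicas of $c_r(2q)$ files. Split it into $S_1$ and $S_2$, each of size at most $q$. On these files, let $S_1$ return $0$ and $S_2$ return a fixed vector $v\ne0$. On all other files, let every worker return $0$.

These answers can arise when $S_2$ is Byzantine and all gradients are $0$. They can also arise when $S_1$ is Byzantine and the selected files have gradient $v$. The decoder's output is the same in both cases, so in one of them it is wrong on at least half of the selected files. $\square$
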